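# The Minimax Swap Regret of Dispersed Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispersion limits how many discontinuities of a loss sequence can fall in a small region of a continuous action space. Sharma (2024) studied internal regret in this setting and asked about the extension to swap regret. We show that dispersion gives no swap regret bound of the form $T^{1-c}$, and we find the exact rate. Fix $d$ and $\beta\in(0,1]$, and allow a factor $\log^k T$ in the dispersion condition, for a fixed $k\ge3$. The minimax swap regret of $\beta$-dispersed losses on $[0,1]^d$ is then $\Theta(T\log\log\log T/\log T)$ for $d=1$ and $\Theta(T\log\log T/\log T)$ for $d\ge2$. The lower bounds hold with full information, against an oblivious adversary whose losses are piecewise constant with $O(\log T)$ pieces. A polynomial-time algorithm attains the upper bounds with bandit feedback. For dispersed losses with one discontinuity each we prove a weaker lower bound of $\Omega(T/\log^2T)$. Even when the $T$ discontinuities are equally spaced, the swap regret can be $\Omega(T/\log^4T)$.

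## Introduction

A learner who tunes a parameter of a combinatorial algorithm typically faces losses that jump as the parameter varies. Arbitrary jumps make learning impossible. The usual remedy is *dispersion*: two actions at distance $\epsilon$ may be separated by a jump in only about $\epsilon T$ of the $T$ rounds. Under this condition, moving the best fixed action to a nearby grid point costs little, and methods for finitely many experts apply.

Sharma (2024) takes this approach to internal regret, where the learner is compared with rules that replace one action by another. For piecewise-constant losses on the line whose jumps have bounded density, treated there as a case of dispersion, the stated bounds are $\tilde O(\sqrt T)$ with full information and $\tilde O(T^{2/3})$ with bandit feedback. That paper leaves open the extension to *swap regret*, where all actions may be replaced at once. The distinction matters on a continuum, since a rule that changes one action may affect almost none of the learner's play.

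A swap function can have a target in every grid cell, so every jump in the sequence can contribute to its rounding error. Dispersion is also blind to the order of the rounds. We show that an adversary can exploit these two facts to force nearly linear swap regret, and we determine how much the learner can still save.

## Related Work

**Dispersion.** Balcan, Dick, and Vitercik (2018) introduced dispersion, following work on smoothed piecewise-constant losses (Gupta and Roughgarden 2016; Cohen-Addad and Kanade 2017). We use the pairwise form of the condition, as do Balcan, Dick, and Pegden (2020) and Sharma (2024). The optimal external regret is $\tilde\Theta(\sqrt T+T^{1-\beta})$. Its lower bound runs a halving adversary below the scale that dispersion controls (Sharma, Balcan, and Dick 2020), and the last level of our construction borrows this idea.

**Swap regret with many actions.** For $N$ experts, Blum and Mansour (2007) obtain swap regret $O(\sqrt{NT\log N})$. Dagan et al. (2024) and Peng and Rubinstein (2024) reach average swap regret $\epsilon$ in $(\log N/\epsilon)^{O(1/\epsilon)}$ rounds. For polynomially many experts this is $O(T\log\log T/\log T)$. Our upper bound for $d\ge2$ thus has the order their work suggests, while our bound on the line is smaller.

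For sufficiently many unstructured experts, the same two papers prove lower bounds of $\Omega(T/\log^5T)$ and $\Omega(T/\log T)$, respectively. From this work we take the idea of traversing a tree whose rewards increase with depth. Our main lower bounds are larger than both, although our adversary is confined to dispersed losses.

**Continuous action spaces.** Lipschitz losses allow swap regret $\tilde O(T^{(d+1)/(d+2)})$ (Sharma 2024, Remark 1; Fishelson et al. 2025). Lipschitz convex losses on an interval allow $\tilde O(\sqrt T)$ (Hu, Schneider, and Wu 2026). We know of no earlier swap regret lower bound for dispersed losses beyond the polynomial ones inherited from external regret or from Lipschitz losses.

**Algorithmic tools.** We use the quadratic potential of regret matching (Hart and Mas-Colell 2000; Cesa-Bianchi and Lugosi 2003) and importance-weighted estimates (Auer et al. 2002). The capacities in our algorithm grow multiplicatively, as the weights do in online set cover (Alon et al. 2009) and in Soft-Bayes (Orseau, Lattimore, and Legg 2017).

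## Summary of Results

Suppose that any two actions within distance $\epsilon$ are separated in at most $\Lambda\epsilon T$ rounds, for all $\epsilon\ge1/n$. For the first three items, $d$ is fixed, $n\le T$ is large, and $\ln^3n\le\Lambda\le n^{1/(20d)}$.

- On the line, the minimax swap regret is $\Theta(T\log\log\Lambda/\log n)$.
- In dimension $d\ge2$ it is $\Theta(T\log\log n/\log n)$ throughout this range of $\Lambda$.
- Both rates are the same for full information and for bandit feedback.
- Threshold losses force swap regret $\Omega(T/\log^2T)$ with $n=T$ and $\Lambda=O(\log^2T)$. They force $\Omega(T/\log^4T)$ when the thresholds are equally spaced. The first bound also holds for tuning the greedy knapsack heuristic on dispersed instances.

## Notation and Terminology

The action space is $\mathcal C=[0,1]^d$ with the Euclidean norm. In round $t$ the learner chooses a distribution $p_t$, the adversary chooses a measurable loss $l_t:\mathcal C\to[0,1]$, and an action $a_t\sim p_t$ is drawn. The learner then sees $l_t$ (full information) or only $l_t(a_t)$ (bandit feedback). An adaptive adversary may use $p_t$ and all earlier rounds. An oblivious adversary draws the whole sequence in advance.

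For a measurable map $\phi:\mathcal C\to\mathcal C$, let
$$R_T(\phi)=\sum_{t=1}^T\int\big(l_t(x)-l_t(\phi(x))\big)\,p_t(dx).$$
The *swap regret* is $R_T^{\rm sw}=\sup_\phi R_T(\phi)$. Suprema inside expectations are assumed measurable. We write $\mathbf I[\cdot]$ for an indicator and $|\nu|$ for the sum of the entries of a nonnegative vector $\nu$.

**Definition 1.** A random loss sequence is *$(\Lambda,n)$-dispersed* if, for every $\epsilon\ge1/n$,
$$\mathbf E\Big[\sup_{\|x-y\|\le\epsilon}\#\big\{t:\ |l_t(x)-l_t(y)|>\Lambda\|x-y\|\big\}\Big]\le\Lambda\epsilon T.$$

This is $\beta$-dispersion (Sharma 2024, Definition 1) with $n=T^\beta$. The parameter $\Lambda$ bounds both the Lipschitz constant and the factor hidden there in $\tilde O(\epsilon T)$. The sequences in our lower bounds satisfy the inequality in every realization, even if all rounds with $l_t(x)\ne l_t(y)$ are counted.

**Theorem 1.** *Fix $d$. Let $n$ be sufficiently large, $T\ge n$, and $\ln^3n\le\Lambda\le n^{1/(20d)}$. The minimax expected swap regret against $(\Lambda,n)$-dispersed losses is*
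$$\Theta\Big(\frac{T\ln\ln\Lambda}{\ln n}\Big)\ \text{ if }d=1,\qquad\qquad\Theta\Big(\frac{T\ln\ln n}{\ln n}\Big)\ \text{ if }d\ge2.$$
*This holds for either kind of feedback and either kind of adversary. The constants depend only on $d$.*

The lower bounds are Theorems 4 and 5, and the upper bounds are Theorem 10. Taking $n=T^\beta$ and $\Lambda=\ln^kT$ gives the rates in the abstract.

## A Tree of Elimination Games

We begin with a game on finitely many actions, stated in terms of rewards. Each node of a tree has its own pool of actions, which are rewarded only while that node is being visited. This will let us spread out the discontinuities later.

Fix positive integers $D$ and $M_0,\dots,M_{D-1}$. Take the ordered tree of depth $D$ in which each node of depth $j$ has $M_j$ children. It has $P_j=M_0\cdots M_{j-1}$ nodes of depth $j$, with $P_0=1$. Its $P_D$ leaves, from left to right, are the rounds. A node of depth $j$ therefore spans $\tau_j=P_D/P_j$ consecutive rounds.

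Each node $v$ of depth $j<D$ owns an ordered *pool* $A_v$ of
$$B_j=16D\cdot3^{M_j}$$
actions. The pools are disjoint, and their union is $A$. Independently at each such node, set $J_{v,1}=A_v$ and do the following for $i=1,\dots,M_j$.

1. Draw a *leader* $s_{v,i}$ uniformly from $J_{v,i}$.
2. If $i<M_j$, split $J_{v,i}$ into three consecutive thirds, and draw $J_{v,i+1}$ uniformly from the two that do not contain $s_{v,i}$. If $i=M_j$, set $J_{v,i+1}=\emptyset$.

The last leader $s_v^*=s_{v,M_j}$ belongs to every $J_{v,i}$ with $i\le M_j$.

Put $\delta=1/(8D)$. If round $t$ belongs to the $i$-th child of $v$, we call the actions of $J_{v,i}$ *live* in round $t$. Such an action $a$ receives the reward
$$f_t(a)=\tfrac34+2j\delta+\delta\,\mathbf I[a=s_{v,i}]\in[\tfrac34,1].$$
Actions that are not live receive $0$.

**Lemma 2.** *There are two maps $\phi_1,\phi_2:A\to A$, determined by the draws above, with the following property. For every full-information learner,*
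$$\max_{b\in\{1,2\}}\mathbf E\sum_{t=1}^{P_D}\sum_{a\in A}p_t(a)\big(f_t(\phi_b(a))-f_t(a)\big)\ \ge\ \frac{P_D}{48D}.$$

*Proof.* Each $a\in A_v$ lies in $J_{v,i}\setminus J_{v,i+1}$ for exactly one $i$. Let $u$ be the $i$-th child of $v$, and set
$$\phi_1(a)=\begin{cases}s_{v,i}&\text{if }a\ne s_{v,i},\\ s_u^*&\text{if }a=s_{v,i}\text{ and }u\text{ is not a leaf},\\ a&\text{if }a=s_{v,i}\text{ and }u\text{ is a leaf}.\end{cases}$$
Let $\phi_2$ send every action to the last leader of the root.

Let $\mathcal F_t$ be generated by the learner's random bits and by all $J_{v,i}$ and $s_{v,i}$ for which the $i$-th child of $v$ starts no later than round $t$. We make one exception: $s_{v,i}$ is omitted when that child is the leaf $t$ itself. Both $p_t$ and the live set of round $t$ are $\mathcal F_t$-measurable. At each node, $\mathcal F_t$ reveals only a fixed initial segment of the draws.

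Call $f_t(\phi_1(a))-f_t(a)$ the *gain* of $a$. An action that is not live has nonnegative gain. We claim that each live action has expected gain at least $\delta/3$, given $\mathcal F_t$. Let $t$ belong to the $i$-th child $u$ of a node $v$ of depth $j$, and let $a\in J_{v,i}$.

*Case 1: $j<D-1$ and $a=s_{v,i}$.* The action $s_u^*$ is live and has reward at least $\frac34+(2j+2)\delta$. The gain is at least $\delta$.

*Case 2: $j<D-1$ and $a\ne s_{v,i}$.* With conditional probability at least $1/2$ we have $a\notin J_{v,i+1}$, and then the gain is $\delta$. If $a\in J_{v,i+1}$ and $a$ never becomes a leader, then $\phi_1(a)\in J_{v,i+1}$ and the gain is $0$. In the remaining event $a$ is a later leader of $v$, and the gain is at least $-1$.

To bound the probability of that event, note that $J_{v,k+1}$ is a uniformly random third of $J_{v,k}$ once we average over $s_{v,k}$. Hence, given $J_{v,i+1}$, each later leader is uniform on $J_{v,i+1}$. The probability is therefore at most
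$$\frac{M_j-i}{16D\cdot3^{M_j-i}}\le\frac1{48D}=\frac\delta6.$$
The expected gain is at least $\delta/2-\delta/6=\delta/3$.

*Case 3: $j=D-1$.* Here $s_{v,i}$ is conditionally uniform on at least $48$ actions. With probability at least $\frac{47}{48}\cdot\frac12$, the action $a$ is neither $s_{v,i}$ nor in $J_{v,i+1}$, and the gain is $\delta$. Otherwise $\phi_1(a)=a$, or both $a$ and $\phi_1(a)$ lie in $J_{v,i+1}$, so the gain is $0$. This proves the claim.

Let $\mu$ be the expected probability that the learner puts on live actions, summed over all rounds. By the claim, the expected regret against $\phi_1$ is at least $\delta\mu/3$. The last leader of the root is always live, so the expected regret against $\phi_2$ is at least $\frac34P_D-\mu$. Use the first bound if $\mu\ge P_D/2$, and the second otherwise. □

## Lower Bounds on a Continuum

Let $d\in\{1,2\}$. A *layout* gives each action of $A$ a half-open box in $\mathcal C$, called its *cell*. The cells are disjoint. Those of one pool are translates of each other, placed side by side in order along the first axis. The cells of each $J_{v,i}$ then form a box. Let $w_j$ be the shortest side length among the cells of depth $j$.

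Copying the rewards onto the cells would put many jumps at the same place. We avoid this by moving the boundaries a little in every round. To *trim* a box of cells by $\alpha$, move each face inward by $\alpha$ times the side length of one cell in that direction.

Suppose that $t$ is the $k$-th round of a node $v$ of depth $j$, and that $t$ belongs to the $i$-th child of $v$. Define two half-open boxes:

- $X_{t,j}$ is the box of $J_{v,i}$, trimmed by $(2k-1)/(5\tau_j)$.
- $Y_{t,j}$ is the cell of $s_{v,i}$, trimmed by $2k/(5\tau_j)$.

For $t\le P_D$, the loss is
$$l_t(x)=1-\sum_{j=0}^{D-1}\Big(\big(\tfrac34+2j\delta\big)\mathbf I[x\in X_{t,j}]+\delta\,\mathbf I[x\in Y_{t,j}]\Big).\tag{1}$$

**Lemma 3.** *For any layout, the losses (1) have the following properties.*

*(a) There are two maps $\mathcal C\to\mathcal C$, determined by the draws in the tree, such that every full-information learner has expected regret at least $P_D/(48D)$ against one of them.*

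*(b) If $\|x-y\|\le\epsilon$, then*
$$\#\{t:l_t(x)\ne l_t(y)\}\le2\max_{j<D}\ \min\big\{\tau_j,\ d\,(5\epsilon\tau_j/w_j+1)\big\}.$$

*Proof.* (a) Let $a(x)$ be the action whose cell contains $x$, or a fixed action if $x$ is in no cell. Let $z(a)$ be the center of the cell of $a$. We never trim by more than $2/5$, so
$$1-l_t(x)\le f_t(a(x)),\qquad1-l_t(z(a))=f_t(a).$$
The maps $\tilde\phi_b=z\circ\phi_b\circ a$ therefore satisfy
$$l_t(x)-l_t(\tilde\phi_b(x))\ge f_t(\phi_b(a(x)))-f_t(a(x)).$$
Since $t$ and $f_t$ determine $l_t$, the images of the distributions $p_t$ under $a(\cdot)$ define a learner for the finite game. Apply Lemma 2.

(b) If $l_t(x)\ne l_t(y)$, some box of round $t$ contains exactly one of the two points. That box belongs to a node whose cells contain $x$ or $y$, and there are at most two such nodes. Fix one, of depth $j$. It spans only $\tau_j$ rounds.

Moreover, in some coordinate a face of the box lies weakly between $x$ and $y$. In each coordinate, the faces used by this node lie on a lattice of spacing at least $w_j/(5\tau_j)$. The distance from a face to the nearest parallel cell boundary determines $k$, so different rounds use different lattice points. Each coordinate thus accounts for at most $5\epsilon\tau_j/w_j+1$ rounds. □

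A larger branching factor makes the tree shallower and the regret larger, but it needs exponentially larger pools. The two rates in Theorem 1 reflect how much room there is for these pools.

### One Dimension

**Theorem 4.** *Let $n$ be sufficiently large, $T\ge n$, and $\ln^3n\le\Lambda\le n$. There is an oblivious $(\Lambda,n)$-dispersed sequence of piecewise-constant losses on $[0,1]$, each with $O(\log n)$ pieces, on which every learner has*
$$\mathbf E R_T^{\rm sw}=\Omega(T\ln\ln\Lambda/\ln n).$$

*Proof.* Let $M=\lfloor\frac16\log_3\Lambda\rfloor\ge2$, and choose $D$ with $M^{D-1}\le n<M^D$. Then $D\le2\ln n/\ln M\le3\ln n$. Set $M_j=M$ for $j\le D-2$ and $M_{D-1}=\lfloor T/M^{D-1}\rfloor$, so that $T/2\le P_D\le T$.

Divide $[0,1)$ equally among the $D$ depths. Divide each part equally among the nodes of that depth, and each node's part equally among its actions. Thus $w_j=1/(DP_jB_j)$. Use the losses (1), followed by $T-P_D$ zero losses. Each has at most $4D+1$ pieces.

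Let $\epsilon\ge1/n$, and note that $\epsilon T\ge1$. For $j\le D-2$,
$$\tau_j/w_j=DB_jP_D\le16D^23^MT.$$
For the last depth, $\tau_{D-1}\le MT/n\le M\epsilon T$. By Lemma 3(b), two points within distance $\epsilon$ are separated in at most $162D^23^M\epsilon T$ rounds. For large $n$,
$$162D^23^M\le1458\,\Lambda^{2/3}\Lambda^{1/6}\le\Lambda,$$
so the sequence is $(\Lambda,n)$-dispersed. Finally, Lemma 3(a) gives
$$\mathbf ER_T^{\rm sw}\ge\frac T{96D}\ge\frac{T\ln M}{192\ln n}.\qquad\square$$

### Two or More Dimensions

In the plane, one axis can separate the nodes while the other holds their pools. Deep nodes span few rounds, so they can afford much larger pools.

**Theorem 5.** *Let $d\ge2$, let $n$ be sufficiently large, and let $T\ge n$. There is an oblivious $(\ln n,n)$-dispersed sequence of piecewise-constant losses on $[0,1]^d$, each with $O(\log n)$ pieces, on which every learner has*
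$$\mathbf E R_T^{\rm sw}=\Omega(T\ln\ln n/\ln n).$$

*Proof.* The losses and the swap maps may ignore all but two coordinates, so assume $d=2$. Choose $D$ with $D!\le n<(D+1)!$. Then $D=O(\ln n/\ln\ln n)$. Set $M_j=j+2$ for $j\le D-2$ and $M_{D-1}=\lfloor T/D!\rfloor$. We have $P_j=(j+1)!$ for $j<D$, and $T/2\le P_D\le T$.

Give each node of depth $j$ its own horizontal strip of width $1$ and height $1/(DP_j)$. These heights sum to $1$. Cut each strip into $B_j$ cells of equal width. Use the losses (1), followed by zero losses.

Let $\epsilon\ge1/n$. For $j\le D-2$,
$$\frac{\tau_j}{w_j}\le\frac T{P_j}\max\{DP_j,B_j\}=DT\max\Big\{1,\frac{16\cdot3^{j+2}}{(j+1)!}\Big\}\le216DT.$$
Also $\tau_{D-1}\le T/D!\le(D+1)\epsilon T$. Lemma 3(b) bounds the number of separating rounds by $4324D\epsilon T$, and $4324D\le\ln n$ for large $n$. Lemma 3(a) gives $\mathbf ER_T^{\rm sw}\ge T/(96D)$. □

### Threshold Losses

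A *threshold loss* on $[0,1]$ is $\mathbf I[x<\theta]$ or $\mathbf I[x\ge\theta]$. If the thresholds of a sequence are distinct multiples of $1/S$, the sequence is $(S/T+1,T)$-dispersed.

**Theorem 6.** *Let $T$ be sufficiently large and let $S>T$ be an integer. There is an oblivious sequence of $T$ threshold losses, at distinct multiples of $1/S$ in $(0,1)$, on which every learner has*
$$\mathbf ER_T^{\rm sw}=\Omega\Big(\min\Big\{\frac T{\ln^2T},\ \frac S{\ln^4T}\Big\}\Big).$$

For $S=T+1$, each of the points $1/(T+1),\dots,T/(T+1)$ is used exactly once. The adversary chooses only their order and orientations.

*Proof.* Let $D$ be the largest integer with $2^D\le T$ and $S_0:=720D^22^D\le S$. By maximality, $2^D=\Omega(\min\{T,S/\ln^2T\})$. Set every $M_j=2$, and divide $[0,1)$ into cells as in Theorem 4.

At every depth, $w_j/(5\tau_j)=1/S_0$. All endpoints of the intervals in (1) are therefore multiples of $1/S_0$. An endpoint lies inside a cell, which identifies its node, and its distance to the boundary of that cell identifies the round. So no two rounds share an endpoint. Shrink the layout by the factor $S_0/S$ to make the endpoints multiples of $1/S$.

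For $t\le2^D$ we can write (1) as
$$l_t(x)=1-\sum_{e=1}^{4D}\alpha_{t,e}\mathbf I[x\ge\theta_{t,e}],\qquad|\alpha_{t,e}|\le1.$$
Draw $e$ uniformly, using fresh randomness. Present $\mathbf I[x<\theta_{t,e}]$ with probability $(1+\alpha_{t,e})/2$, and $\mathbf I[x\ge\theta_{t,e}]$ otherwise. Given the draws in the tree and the past, the mean of the presented loss is $l_t(x)/(4D)$ plus a term that does not depend on $x$.

A learner who sees $l_t$ can simulate this sampling, and the two maps of Lemma 3(a) depend only on the draws in the tree. Against one of them, the expected regret in these rounds is therefore at least $2^D/(192D^2)$.

Fill the remaining rounds with unused multiples of $1/S$, oriented by independent fair coins. These rounds contribute zero in expectation against both maps. □

**Remark 1.** Smoothness *conditional on the past* is much stronger than dispersion. Suppose that each loss on $[0,1]$ has at most $K$ constant pieces and that, given the past and $p_t$, each jump has density at most $\kappa$. With full information, run the algorithm of Blum and Mansour (2007) on the centers of $N$ equal intervals. Let $b_t(I)$ indicate a jump in interval $I$. Rounding a swap function costs at most $\sum_x\max_I\sum_tp_t(x)b_t(I)$. The conditional means contribute at most $K\kappa T/N$. By Cauchy–Schwarz, the martingale parts contribute at most $\sqrt{KNT}$ in expectation. For fixed $K$ and $\kappa$, taking $N=\lceil T^{1/3}\rceil$ gives swap regret $\tilde O(T^{2/3})$. Theorem 6 shows that no argument using dispersion alone can recover this rate.

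## Bandit Feedback

We now match Theorems 4 and 5. The learner plays on a grid and keeps a *capacity* $\nu_t(x)$ for each grid point. Apart from exploration, it plays $x$ with probability at most $U\nu_t(x)$. The capacities sum to at most $2$, so rounding a whole swap function costs at most $2U$ times as much as rounding one action.

To make the cap compatible with low regret, we add to each loss a *toll* that grows as the action approaches its cap. The main task is to show that no swap function saves much in tolls.

---

**Algorithm 1: Capped Regret Matching with Tolls**

Let $m=\lfloor n^{1/(8d)}\rfloor$. Let $G$ be the set of centers of the $N=m^d$ equal subcubes of $\mathcal C$. Set
$$U=\sqrt m,\qquad\lambda=\ln\frac{1+U}2,\qquad\gamma=T^{-1/8}.$$
Start with $\nu_1(x)=1/N$ and $\hat\Delta_0(x,y)=0$ for $x,y\in G$. For $t=1,\dots,T$:

1. Let $Z_t=1+\sum_{x,y}\hat\Delta_{t-1}^+(x,y)$, where $^+$ denotes the positive part. Let $Q_t$ be the row-stochastic matrix with off-diagonal entries $\hat\Delta_{t-1}^+(x,y)/Z_t$.
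2. Find a probability vector $q_t$ on $G$ by solving the linear program
$$\text{minimize }\sigma\ge0\quad\text{subject to}\quad q_t\le U\nu_t,\qquad q_t\le q_tQ_t+\sigma\nu_t.$$
3. Set $u_t(x)=q_t(x)/\nu_t(x)$ and the toll $c_t(x)=\lambda^{-1}\ln(1+u_t(x))$.
4. Play $a_t\sim p_t$, where $p_t(x)=(1-\gamma)q_t(x)+\gamma/N$. Set
$$\hat g_t(x)=c_t(x)+l_t(x)\mathbf I[a_t=x]/p_t(x).$$
5. Set $\hat r_t(x,y)=q_t(x)(\hat g_t(x)-\hat g_t(y))$. Update $\hat\Delta_t=\hat\Delta_{t-1}+\hat r_t$ and $\nu_{t+1}=\nu_t+q_t/T$.

---

Assume that $T\ge n$ and that $n$ is large enough for $U\ge3$. Then $0\le c_t\le2$. Write $g_t=l_t+c_t$ for the tolled loss and $\bar\nu=\nu_{T+1}$ for the final capacities. We have $\nu_t\le\bar\nu$, $|\nu_t|\ge1$ and $|\bar\nu|=2$.

The first lemma verifies Blackwell's condition for the tolled losses.

**Lemma 7.** *The linear program has a solution, and $\langle q_t-q_tQ_t,\ g_t\rangle\le0$ for every possible $l_t$.*

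*Proof.* Drop the index $t$. The pair $(q,\sigma)=(\nu/|\nu|,1)$ is feasible, so an optimum exists. At the optimum, let $o=qQ+\sigma\nu-q$. Then $o\ge0$ and $|o|=\sigma|\nu|$.

We claim that $o(x)>0$ implies $q(x)=U\nu(x)$. If not, then $\sigma>0$, and increasing $q(x)$ by a small $\eta>0$ preserves both vector inequalities. Dividing the new vector and $\sigma$ by $1+\eta$ gives a feasible pair with a smaller objective, a contradiction.

Hence $g\ge\lambda^{-1}\ln(1+U)=1+\lambda^{-1}\ln2$ on the support of $o$. On the other hand, Jensen's inequality gives
$$\langle\nu,g\rangle\le|\nu|\big(1+\lambda^{-1}\ln(1+1/|\nu|)\big)\le|\nu|\big(1+\lambda^{-1}\ln2\big).$$
Therefore $\langle q-qQ,g\rangle=\sigma\langle\nu,g\rangle-\langle o,g\rangle\le0$. □

**Lemma 8.** *The tolled swap regret*
$$\Gamma=\max_{\psi:G\to G}\sum_{t,x}q_t(x)\big(g_t(x)-g_t(\psi(x))\big)$$
*satisfies $\mathbf E\Gamma\le6T^{7/8}$.*

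*Proof.* Let $r_t(x,y)=q_t(x)(g_t(x)-g_t(y))$ and $\Delta_T=\sum_tr_t$. Given everything before the draw of $a_t$, the mean of $\hat r_t$ is $r_t$. Since $0\le\hat g_t\le3N/\gamma$, the Frobenius norm satisfies $\|\hat r_t\|^2\le9N^3/\gamma^2$. By Lemma 7,
$$\langle\hat\Delta_{t-1}^+,r_t\rangle=Z_t\langle q_t-q_tQ_t,g_t\rangle\le0.$$
We also have
$$\|\hat\Delta_t^+\|^2\le\|\hat\Delta_{t-1}^+\|^2+2\langle\hat\Delta_{t-1}^+,\hat r_t\rangle+\|\hat r_t\|^2.$$
Taking expectations and summing gives $\mathbf E\|\hat\Delta_T^+\|^2\le9N^3T/\gamma^2$. Orthogonality of martingale differences gives the same bound for $\mathbf E\|\Delta_T-\hat\Delta_T\|^2$. Finally,
$$\Gamma\le\sqrt N\,\|\Delta_T^+\|\le\sqrt N\big(\|\hat\Delta_T^+\|+\|\Delta_T-\hat\Delta_T\|\big).$$
So $\mathbf E\Gamma\le6N^2\sqrt T/\gamma\le6T^{7/8}$, because $N\le T^{1/8}$. □

The toll paid by a swap function is controlled by the final capacities of its targets.

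**Lemma 9.** *If $\psi:G\to G$ satisfies $\bar\nu(\psi(x))\le H/N$ for all $x$, then*
$$\sum_{t,x}q_t(x)\big(c_t(\psi(x))-c_t(x)\big)\le\frac T\lambda\ln(2+4\ln H).$$

*Proof.* We have $\nu_{t+1}(y)=\nu_t(y)(1+u_t(y)/T)$ and $u_t(y)\le U\le T$. Since $z\le2\ln(1+z)$ on $[0,1]$, every $y$ in the range of $\psi$ satisfies
$$\frac1T\sum_tu_t(y)\le2\ln\big(N\bar\nu(y)\big)\le2\ln H.$$
The numbers $q_t(x)/T$ sum to $1$. By Jensen's inequality, the sum in the lemma is at most
$$\frac T\lambda\ln\sum_{t,x}\frac{q_t(x)}T\cdot\frac{1+u_t(\psi(x))}{1+u_t(x)}.$$
Now $q_t(x)/(1+u_t(x))\le\nu_t(x)\le\bar\nu(x)$. The argument of the logarithm is therefore at most $|\bar\nu|(1+2\ln H)=2+4\ln H$. □

**Theorem 10.** *Under the assumptions of Theorem 1, run Algorithm 1 with bandit feedback against any adaptive adversary whose losses are $(\Lambda,n)$-dispersed. Then*
$$\mathbf ER_T^{\rm sw}=O(T\ln\ln n/\ln n),$$
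*with a constant depending only on $d$. If $d=1$, then*
$$\mathbf ER_T^{\rm sw}=O(T\ln\ln\Lambda/\ln n).$$

*Proof.* Let $h=\sqrt d/m\ge1/n$, and put
$$\omega=\sup_{\|x-y\|\le h}\sum_t|l_t(x)-l_t(y)|.$$
Definition 1 gives $\mathbf E\omega\le2\Lambda hT$.

Fix a realization of the game and a map $\phi$. For $x\in G$, let $\psi_0(x)$ be a grid point nearest to $\phi(x)$. Since $q_t\le U\bar\nu$,
$$\sum_{t,x}q_t(x)\big|l_t(\psi_0(x))-l_t(\phi(x))\big|\le\sum_xU\bar\nu(x)\,\omega=2U\omega.\tag{2}$$
For any $\psi:G\to G$, we have the identity
$$l_t(x)-l_t(\phi(x))=\big[g_t(x)-g_t(\psi(x))\big]+\big[c_t(\psi(x))-c_t(x)\big]+\big[l_t(\psi(x))-l_t(\phi(x))\big].\tag{3}$$
We sum (3) with the weights $q_t(x)$. Passing from $q_t$ to $p_t$ adds at most $\gamma T$ to any nonnegative upper bound on this sum.

*Any dimension.* Take $\psi=\psi_0$. Lemma 9 applies with $H=2N$, so
$$R_T^{\rm sw}\le\gamma T+\Gamma+\frac T\lambda\ln\big(2+4\ln(2N)\big)+2U\omega.$$
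The first two terms have expectation at most $7T^{7/8}$. The last has expectation at most $4\sqrt d\,\Lambda T/\sqrt m=O(Tn^{-1/(80d)})$. Both bounds are $O(T/\ln n)$. Since $\lambda=\Theta(\ln n)$, the first claim follows.

*The line.* Here we can move the targets away from all points of large capacity. Let $H=\Lambda^2$ and
$$W=\{y\in G:\bar\nu(y)>H/N\}.$$
Then $\#W\le2N/H<N$. Let $\psi(x)$ be a point of $G\setminus W$ nearest to $\psi_0(x)$.

At most $2\,\#W$ pairs of adjacent grid points meet $W$. Let $V_t$ be the sum of $|l_t(y)-l_t(y')|$ over these pairs. The grid path from $\psi_0(x)$ to $\psi(x)$ uses only such pairs, so $|l_t(\psi(x))-l_t(\psi_0(x))|\le V_t$ for every $x$. Hence
$$\sum_{t,x}q_t(x)\big|l_t(\psi(x))-l_t(\psi_0(x))\big|\le\sum_tV_t\le\frac{4N\omega}H.$$
Combining this with (2), (3) and Lemma 9 gives
$$R_T^{\rm sw}\le\gamma T+\Gamma+\frac T\lambda\ln(2+8\ln\Lambda)+2U\omega+\frac{4N\omega}{\Lambda^2}.$$
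Since $h=1/N$, the last term has expectation at most $8T/\Lambda\le8T/\ln n$. The second claim follows. □

This completes the proof of Theorem 1.

**Remark 2.** Algorithm 1 does not need to know $\Lambda$. In each round it solves one linear program in $N+1\le T^{1/8}+1$ variables.

## Applications

### Correlated Equilibria

Suppose that the learner is a player in a repeated game and that $l_t$ is its loss against the other players' actions in round $t$. Pair $p_t$ with those actions and average over the rounds. Under the resulting joint distribution, the learner's largest gain from a measurable deviation is $R_T^{\rm sw}/T$. Swap regret thus measures the learner's incentive constraint in a correlated equilibrium with unrestricted deviations. The corresponding result of Sharma (2024, Theorem 10) concerns deviations at a single action.

Fix $d$, $\beta\in(0,1]$ and $k\ge3$. By Theorem 1, the horizon needed to guarantee expected gain at most $\epsilon$ against all $(\ln^kT,T^\beta)$-dispersed sequences is
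$$\big(\log\tfrac1\epsilon\big)^{\Theta(1/\epsilon)}\ \text{ if }d=1,\qquad\qquad\big(\tfrac1\epsilon\big)^{\Theta(1/\epsilon)}\ \text{ if }d\ge2.$$
This concerns one learner facing arbitrary dispersed play. It does not exclude faster convergence when the players coordinate their algorithms.

### Data-driven Hyperparameter Tuning

Consider the greedy knapsack heuristic with parameter $\rho\in[0,10]$, as described by Sharma (2024). It inserts items, whenever they fit, in decreasing order of $\text{value}/\text{weight}^\rho$. We break ties in favor of lighter items and take the loss to be one minus the value packed.

**Theorem 11.** *For all large $T$ there is an oblivious random sequence of $T$ knapsack instances whose losses are $(O(\log^2T),T)$-dispersed, and on which every learner of $\rho$ has expected swap regret $\Omega(T/\log^2T)$. Each instance has at most three items, with weights in $[1,3/2]$.*

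*Proof.* For $\theta\in(1,2)$, take capacity $2$ and one heavy item of value $3/4$ and weight $(3/2)^{1/\theta}$. Add one or two light items of value $1/2$ and weight $1$. The heavy item comes first exactly when $\rho<\theta$, and it does not fit together with a light item.

With one light item the loss is $\frac14+\frac14\mathbf I[\rho\ge\theta]$. With two it is $\frac14\mathbf I[\rho<\theta]$. Apply Theorem 6 with $S=\lceil T\ln^2T\rceil$, shifted to $[1,2]$. A parameter outside this interval has the same losses as the nearer endpoint, so it gives the learner no advantage. □

These instances are dependent across rounds. They satisfy dispersion, but not the assumption of independent values with bounded density in Theorem 11 of Sharma (2024).

## Conclusion

Dispersion suffices for vanishing average swap regret, but the optimal rate is only about $1/\log T$. Within the range of Theorem 1, its exact order differs between the line and the plane and does not depend on the feedback. A bound of the form $T^{1-c}$ needs a further assumption, such as smoothness conditional on the past.

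One gap remains. Our tight lower bounds use a number of pieces that grows with $T$. For a bounded number of pieces on the line, with dispersion as in the abstract, we have shown only that the minimax rate lies between $\Omega(T/\log^2T)$ and $O(T\log\log\log T/\log T)$.
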